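# The Loss Floor and the Trainable Depth of Binary Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks with sign activations are trained with the straight-through estimator (STE), which backpropagates through a surrogate derivative. For continuous activations, a sufficiently wide network trains to zero loss, and for ReLU the required width is polynomial in the depth. Infinite-width kernel calculations suggest that sign networks behave in the same way. We show that at finite width they do not, and we determine the exact exponent of the discrepancy. For a network with $L\ge3$ hidden layers of width $m$, the training loss of constant-step STE decreases geometrically to $m^{-1/(2^L-1)}$ and then stalls. Our upper and lower bounds agree up to polylogarithmic factors at fixed depth and over polylogarithmic horizons. The floor appears even though training is full-batch and the network can interpolate the data. We also show that the largest trainable depth is $(1+o(1))\log_2\log m$, so the width must grow doubly exponentially with the depth. The proof treats the residual as a stable linear system driven by a noise that training itself generates, and bounds this noise from both sides.

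## 1 Introduction

Binary activations make inference cheap, and they are the basic nonlinearity of spiking networks. Their derivative vanishes almost everywhere, so backpropagation does not apply. The standard remedy is the *straight-through estimator*, or *surrogate gradient*. It keeps the sign function in the forward pass and substitutes a bump function for its derivative in the backward pass (Bengio et al., 2013; Hubara et al., 2016; Neftci et al., 2019).

For continuous activations, overparameterization gives a satisfactory account of training. A wide network follows a linear system governed by the neural tangent kernel (Jacot et al., 2018), and its loss tends to zero at a fixed finite width (Du et al., 2019). For ReLU networks, a width polynomial in the depth is enough (Allen-Zhu et al., 2019).

Much less is known about STE. Yin et al. (2019) and Jeong et al. (2025) analyze models with one hidden layer and Gaussian inputs. For deep networks, Eilers et al. (2024) derive a surrogate-gradient tangent kernel. They prove that it describes infinitely wide networks with differentiable activations, and they conjecture the same for the sign function. Blumenfeld et al. (2019) study signal propagation in infinitely wide networks at initialization, and argue that quantization limits the trainable depth. Persistent oscillation late in training has been observed for quantized weights (Nagel et al., 2022), and has been proved for a shallow model with label noise (Jeong et al., 2025). These results leave a basic question open. *How wide must a deep sign network be for STE to reach a given training loss?*

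We answer this question in the neural tangent parameterization. With $L$ hidden layers, the loss settles at $m^{-1/(2^L-1)}$. This is $m^{-1/7}$ for three hidden layers and $m^{-1/1023}$ for ten. When $L$ reaches $\log_2\log m$, the floor is of constant order and training fails, although the infinite-width kernel remains well conditioned.

The proof uses three existing ideas. First, a random sign layer maps a small distance to roughly its square root. This follows from the arcsine kernel (Cho & Saul, 2009) and underlies the noise sensitivity of random sign networks (Blumenfeld et al., 2019; Jonasson et al., 2023). Those works consider perturbations that are independent of the weights, whereas training computes its perturbations from the weights. Second, we handle this dependence by Gaussian conditioning (Bayati & Montanari, 2011; Bolthausen, 2014; Lu, 2021). Third, we write the residual dynamics as a perturbation of a fixed stable linear system and control the perturbation by induction on time, as Oymak & Soltanolkotabi (2020) do for gradient descent and Balaji et al. (2021) do for gradient descent/ascent. In those analyses the perturbation is proportional to the residual. Here it is a fractional power of the residual, and we must also bound it from below.

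Our contributions are the following.

- We prove matching upper and lower bounds on the training loss of STE for finite-width sign networks with $L\ge3$ hidden layers (Theorem 2.1).
- We prove a lower bound that also covers deeper networks and adaptive step sizes. It locates the trainable depth at $\log_2\log m$, up to an additive $O(\log\log\log m)$ (Theorem 2.2 and Corollary 2.3).
- Both results follow from a two-sided description of a single training step (Theorems 2.4 and A.2).

## 2 Theoretical results

### 2.1 Problem formulation

The data are inputs $x_1,\dots,x_n$ and labels $y\in\mathbb R^n$. The network has $L$ hidden layers of width $m$:
$$h^0=x,\qquad u^l=W^lh^{l-1},\qquad h^l=\operatorname{sgn}(u^l)/\sqrt m\quad(1\le l\le L),\qquad f(x)=\langle w,h^L\rangle .$$
Here $\operatorname{sgn}(0)=1$, and all weights are initialized independently from $\mathcal N(0,1)$. Given a surrogate derivative $\psi$, the backward pass is
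$$p^L=w,\qquad d^l=\psi(u^l)\odot p^l,\qquad p^{l-1}=(W^l)^Td^l/\sqrt m .$$
A subscript $it$ denotes the value on input $x_i$ at iteration $t$. The residual $r_t\in\mathbb R^n$ has entries $r_{it}=f_t(x_i)-y_i$, and the loss is $\frac12\|r_t\|^2$. STE updates all layers by
$$W^l_{t+1}=W^l_t+\frac1{\sqrt m}\sum_j\alpha_{jt}\,d^l_{jt}(h^{l-1}_{jt})^T,\qquad w_{t+1}=w_t+\sum_j\alpha_{jt}h^L_{jt},\qquad \alpha_{jt}=-\eta_t\operatorname{clip}(r_{jt}).\tag{1}$$
The function $\operatorname{clip}$ projects onto $[-\log m,\log m]$. It matters only in Theorem 2.2.

**Assumption 1.** The inputs are unit vectors, and $0<|\langle x_i,x_j\rangle|<1$ for $i\ne j$.

**Assumption 2.** The function $\psi$ is Lipschitz and non-constant, and $|\psi|\le\psi(0)=1$.

Any distinct unit vectors satisfy Assumption 1 after the map $x\mapsto(x,\sqrt2)/\sqrt3$, which amounts to a first-layer bias. Both assumptions are in force throughout. We train for $T\ge1$ steps, take $m\ge3$, and set
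$$P:=2^L\,T\log m .$$
Constants may depend on the data and on $\psi$, but never on $m$, $L$ or $T$.

### 2.2 The infinite-width prediction

Let $g\sim\mathcal N(0,1)$, and put
$$\varphi(\rho)=\tfrac2\pi\arcsin\rho,\qquad \kappa(\rho)=\sqrt{2/\pi}\;\mathbb E\,\psi\big(\sqrt{1-\rho^2}\,g\big).$$
Functions act on matrices entrywise. The kernel of Eilers et al. (2024) is $K:=\Theta^{L+1}$, where
$$\Sigma^0_{ij}=\langle x_i,x_j\rangle,\qquad\Sigma^l=\varphi(\Sigma^{l-1}),\qquad\Theta^1=\Sigma^0,\qquad\Theta^{l+1}=\Sigma^l+\kappa(\Sigma^{l-1})\odot\Theta^l .\tag{2}$$
It predicts $r_{t+1}=(I-\eta K)r_t$. Since $|\kappa|\le0.8$, we have $|\Theta^l_{ij}|\le5$ and $\|K\|\le5n$.

Many common surrogates have a nonnegative Fourier transform. Examples are $(1-|u|)_+$, $\operatorname{sech}^2u$, $(1+u^2)^{-1}$ and $(1+|u|)^{-2}$. For all such surrogates, $\lambda_{\min}(K)\ge\lambda_{\min}(\Sigma^1)>0$ (Lemma A.4). The kernel therefore predicts convergence to zero loss at a rate that does not deteriorate with depth.

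### 2.3 Results for deep sign networks of finite width

Our first result shows that geometric convergence continues down to the residual level
$$r_*:=m^{-1/(2^{L+1}-2)}$$
and no further.

**Theorem 2.1 (Loss floor).** Let $L\ge3$, $\lambda_{\min}(K)\ge\lambda>0$, and $\eta_t=\eta\in(0,\frac1{5n}]$. There are constants $C_0,C$, which may also depend on $\eta$ and $\lambda$, with the following property. If $m\ge P^{C_0L2^L}$, then with probability at least $1-1/P$,
$$P^{-C}r_*\;\le\;\|r_t\|\;\le\;\Big(1-\frac{\eta\lambda}2\Big)^t\|r_0\|+P^Cr_*\qquad\text{for all }0\le t\le T .\tag{3}$$
On this event the clipping is never active, so (3) also holds for unclipped STE.

For example, fix $L$ and take $T=\lceil\log^2m\rceil$. The final loss is then $m^{-1/(2^L-1)}$ up to polylogarithmic factors. Reaching a small loss $\epsilon$ in this way takes width $\epsilon^{-(2^L-1)+o(1)}$.

The floor is not a limit of expressivity. The initial last-layer features are linearly independent with high probability (see (12)), so the output layer alone could interpolate the labels.

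The next result applies to much deeper networks. It needs no assumption on $K$, and it allows decaying step sizes.

**Theorem 2.2 (Lower bound at large depth).** Let $L\ge6$, and let each $\eta_t\in[1/T,1]$ be any measurable function of $r_0,\dots,r_t$. There are constants $C_0,C$ such that, if $m\ge P^{C_0L}$, then for every $x>0$ and every nonempty set of times $\mathcal T\subseteq\{0,\dots,T\}$,
$$\Pr\Big(\min_{t\in\mathcal T}\|r_t\|_\infty\le x\Big)\le|\mathcal T|\,\big(Cx\,m^{2^{-L}}\big)^n+m^{-1/100}.$$

When $2^L\ge\log m$, the first term is at most $(C'x)^n$ per iterate. A fresh random guess of the labels obeys a bound of the same form. Together, the two theorems locate the transition.

**Corollary 2.3 (Trainable depth).** Let $\psi$ have a nonnegative Fourier transform, and fix $\eta_t=\eta\in(0,\frac1{5n}]$. Let $m\to\infty$ and $T\to\infty$, with $T\le(\log m)^{O(1)}$.

1. If $3\le L\le\log_2\log m-3\log_2\log\log m$, then $\|r_T\|\to0$ in probability.
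2. If $\log_2\log m\le L\le(\log m)^{1/3}$, there is a constant $c>0$ such that $\Pr(\|r_T\|\ge c)\ge0.99$ for all large $m$.

### 2.4 Where does the exponent come from?

A step with residual $r$ moves the first-layer preactivations by about $\|r\|/\sqrt m$, and so flips that fraction of the signs. Hence $h^1$ moves by $(\|r\|/\sqrt m)^{1/2}$. Each later layer takes another square root. A small bias among the flipped signs carries the learning signal, and the remainder acts as noise.

**Theorem 2.4 (Informal version of Theorem A.2).** Suppose that the first-layer iterates so far are $\varepsilon$-separated from one another. Up to lower-order terms,
$$r_{t+1}=(I-\eta K)r_t+\text{noise},\qquad\|\text{noise}\|\le P^C\big(\|r_t\|/\sqrt m\big)^{2^{-L}} .$$
Given the past, the new residual is spread over a scale of at least about $(\varepsilon/\sqrt m)^{2^{-L}}$.

The spread of the residual separates the next iterate from the earlier ones, and this separation produces new noise. The process sustains itself at the positive solution of $r=(r/\sqrt m)^{2^{-L}}$, which is $r_*$.

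## 3 Conclusion

STE trains a deep sign network geometrically fast down to loss $m^{-1/(2^L-1)}$, where the noise from its own updates stops further progress. The trainable depth is therefore doubly logarithmic in the width. The infinite-width kernel shows neither effect.

The results concern a fixed dataset, the neural tangent parameterization, and the finite horizons allowed by the width conditions. We do not treat $L=2$, where our first-layer estimate is borderline, or discontinuous surrogates. Whether residual connections or other parameterizations change the exponent remains open.

## References

- Z. Allen-Zhu, Y. Li, Z. Song. A convergence theory for deep learning via over-parameterization. ICML, 2019.
- Y. Balaji, M. Sajedi, N. M. Kalibhat, M. Ding, D. Stöger, M. Soltanolkotabi, S. Feizi. Understanding overparameterization in generative adversarial networks. ICLR, 2021.
- M. Bayati, A. Montanari. The dynamics of message passing on dense graphs, with applications to compressed sensing. IEEE Trans. Inf. Theory, 2011.
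- Y. Bengio, N. Léonard, A. Courville. Estimating or propagating gradients through stochastic neurons for conditional computation. arXiv:1308.3432, 2013.
- Y. Blumenfeld, D. Gilboa, D. Soudry. A mean field theory of quantized deep networks: the quantization-depth trade-off. NeurIPS, 2019.
- E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. Comm. Math. Phys., 2014.
- S. Boucheron, O. Bousquet, G. Lugosi. Theory of classification: a survey of some recent advances. ESAIM Probab. Stat., 2005.
- Y. Cho, L. Saul. Kernel methods for deep learning. NeurIPS, 2009.
- S. Du, J. Lee, H. Li, L. Wang, X. Zhai. Gradient descent finds global minima of deep neural networks. ICML, 2019.
- L. Eilers, R.-M. Memmesheimer, S. Goedeke. A generalized neural tangent kernel for surrogate gradient learning. NeurIPS, 2024.
- I. Hubara, M. Courbariaux, D. Soudry, R. El-Yaniv, Y. Bengio. Binarized neural networks. NeurIPS, 2016.
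- A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. NeurIPS, 2018.
- H. Jeong, J. Xin, P. Yin. Beyond discreteness: sample complexity analysis of straight-through estimator for 1-bit quantization. arXiv:2505.18113, 2025.
- J. Jonasson, J. Steif, O. Zeitouni. Noise sensitivity and stability of deep neural networks for binary classification. Stochastic Process. Appl., 2023.
- Y. M. Lu. Householder Dice: a matrix-free algorithm for simulating dynamics on Gaussian and random orthogonal ensembles. IEEE Trans. Inf. Theory, 2021.
- M. Nagel, M. Fournarakis, Y. Bondarenko, T. Blankevoort. Overcoming oscillations in quantization-aware training. ICML, 2022.
- E. Neftci, H. Mostafa, F. Zenke. Surrogate gradient learning in spiking neural networks. IEEE Signal Process. Mag., 2019.
- S. Oymak, M. Soltanolkotabi. Toward moderate overparameterization: global convergence guarantees for training shallow neural networks. IEEE J. Sel. Areas Inf. Theory, 2020.
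- P. Yin, J. Lyu, S. Zhang, S. Osher, Y. Qi, J. Xin. Understanding straight-through estimator in training activation quantized neural nets. ICLR, 2019.

# Appendix

## A Proofs

After fixing notation and outlining the argument, we state the general one-step theorem in Section A.3. Section A.4 lists four auxiliary lemmas, which are proved in Appendix B. Section A.5 proves the general theorem, and Sections A.6 and A.7 deduce the main results.

### A.1 Notation

We write $X\lesssim Y$ if $X\le P^CY$ for a constant $C$, and $\tilde O(Y)$ for a quantity whose norm is $\lesssim Y$. Unmarked norms are Euclidean or spectral.

Throughout, $L\ge3$, each $\eta_t\in(0,1]$ is a function of $r_0,\dots,r_t$, and $m\ge P^{C_0L}$. The constant $C_0$ is chosen last. Thus any factor $P^{CL}$ can be made smaller than any fixed positive power of $m$.

Put $N=n(T+1)$. The indices $a=(i,t)$ and $b=(j,s)$ range over the $N$ input–time pairs, ordered by time first. We write $t(a)=t$ and $a_0=(i,0)$, and we set $c_{jt}=\sum_{s<t}\alpha_{js}$. Note that $N$, $C^L$, $|\alpha_b|$ and $|c_{jt}|$ are all $\lesssim1$.

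### A.2 Proof sketch of the main results

**Step 1: Exposing the weights.** We reveal each initial matrix one matrix–vector product at a time. Every preactivation becomes a Gaussian field plus a correction in the span of earlier backward vectors.

**Step 2: Showing that the correction is spread out.** A correction concentrated on neurons near the threshold could flip too many signs. We exclude this as follows. Separated iterates give linearly independent forward vectors, and these give linearly independent backward vectors. Quantitatively, this forces every unit vector in the span of the backward vectors to have small entries.

**Step 3: Signal and noise.** With this entrywise control, the mean effect of the flipped signs reproduces the recursion (2). Their fluctuation is governed by their number.

**Step 4: Renewing the separation.** Linear independence also means that each forward pass uses fresh Gaussian randomness. The output is therefore anti-concentrated. This gives the lower bounds and keeps the next iterate separated.

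### A.3 Analysis of STE: a perturbed linear system

We use the following standard fact.

**Lemma A.1** (Gaussian conditioning; Bayati & Montanari, 2011; Bolthausen, 2014; Lu, 2021). Let a matrix $W$ with i.i.d. $\mathcal N(0,1)$ entries be accessed through adaptively chosen products $Wv$ and $W^Tq$. Let $\Pi_V$ and $\Pi_Q$ project onto the spans of the right and left queries made so far. Given the answers, $(I-\Pi_Q)W(I-\Pi_V)$ has the law of $(I-\Pi_Q)W'(I-\Pi_V)$, where $W'$ is an independent copy, and the rest of $W$ is determined. The same holds jointly for several independent matrices.

In each iteration, run the forward passes one input at a time, and then the backward passes. Fix $2\le l\le L$ and write $W=W_0^l$. Apply Gram–Schmidt to the vectors $h_a^{l-1}$ to get orthonormal $v_a$, and to the vectors $d_b^l$ to get orthonormal $q_b$. If a vector lies in the span of its predecessors, use any measurably chosen new unit vector.

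Write $\prec$ for "is queried before". By Lemma A.1, the process can be generated from independent standard Gaussian vectors $g_a,\tilde g_b\in\mathbb R^m$, each drawn when its query is made:
$$Wv_a=g_a+\sum_{b:\,q_b\prec v_a}q_b\big(\langle\tilde g_b,v_a\rangle-\langle q_b,g_a\rangle\big),\qquad W^Tq_b=\tilde g_b+\sum_{a:\,v_a\prec q_b}v_a\big(\langle g_a,q_b\rangle-\langle v_a,\tilde g_b\rangle\big).\tag{4}$$
Collect $v_a,q_b,g_a,\tilde g_b$ as the columns of $m\times N$ matrices $V^l,Q^l,G^l,\tilde G^{l-1}$. Define $E^l_{ba}=\langle q_b,g_a\rangle$ if $q_b\prec v_a$, and $E^l_{ba}=\langle\tilde g_b,v_a\rangle$ otherwise. Every entry of $E^l$ is $\mathcal N(0,1)$. Put
$$\gamma_a^l=(V^l)^Th_a^{l-1},\qquad\tilde\gamma_a^{l-1}=(Q^l)^Td_a^l/\sqrt m .$$

The two ends of the network need separate definitions. Let $\gamma^1_{it}\in\mathbb R^N$ be the coordinate vector of $x_i$ in an orthonormal basis of the span of the inputs, padded with zeros. Choose a Gaussian matrix $G^1$ with $W_0^1x_i=G^1\gamma^1_{it}$. Let $\tilde G^L$ be a Gaussian matrix whose first column is $w_0$, and let $\tilde\gamma_a^L$ be the first standard basis vector.

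The matrices $G^l,\tilde G^l$, $1\le l\le L$, are independent and have i.i.d. $\mathcal N(0,1)$ entries. Define the Gaussian fields
$$z_a^l=G^l\gamma_a^l,\qquad\tilde z_a^l=\tilde G^l\tilde\gamma_a^l .$$

For $a=(i,t)$, equations (1) and (4) give the exact identities
$$u_a^1-z_a^1=\frac1{\sqrt m}\sum_{t(b)<t}\alpha_b\Sigma^0_{ij}\,d_b^1,\tag{5}$$
$$u_a^{l+1}-z_a^{l+1}=\frac1{\sqrt m}\sum_{t(b)<t}\alpha_b\langle h_b^l,h_a^l\rangle d_b^{l+1}+Q^{l+1}_{<t}\Big[(\tilde G^l)^T(h_a^l-h_{a_0}^l)-E^{l+1}(\gamma_a^{l+1}-\gamma_{a_0}^{l+1})\Big],\tag{6}$$
$$p_a^l-\tilde z_a^l=\sum_{t(b)<t}\alpha_b\langle\tilde\gamma_b^l,\tilde\gamma_a^l\rangle h_b^l+V^{l+1}_{\le t}\Big[\frac{(G^{l+1})^Td_a^{l+1}}{\sqrt m}-(E^{l+1})^T\tilde\gamma_a^l\Big].\tag{7}$$
The subscripts $<t$ and $\le t$ mean that all other columns are set to zero. The last term of (7) is absent when $l=L$.

To check (6), write the summands in the first formula of (4) as $q_b(\langle\tilde g_b,v_a\rangle-E_{ba})$. This expression vanishes when $v_a\prec q_b$. So for every $v_a$ of time at most $t$, the sum may be extended to all $b$ with $t(b)<t$. Now use linearity, and subtract $(\tilde G^l)^Th^l_{a_0}-E^{l+1}\gamma^{l+1}_{a_0}$. That vector is zero, because the time-zero forward queries precede all backward queries. Identity (7) follows in the same way, without the subtraction.

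The first-layer iterate is summarized by the vectors $\theta_{jt}=\sum_{s<t}\alpha_{js}\tilde\gamma^1_{js}$. Let $c_0=\frac12\min_i|\langle x_i,x_1\rangle|$, and fix $\varepsilon\in[m^{-1/10},1]$.

**Definition 1.** The event $\mathrm{Sep}(t)$ holds if
$$\Big\|\sum_j\mu_j(\theta_{js}-\theta_{js'})\Big\|\ge\varepsilon$$
for all $0\le s'<s\le t$ and all $\mu\in[-1,1]^n$ with $|\mu_1|\ge c_0$. In particular, $\mathrm{Sep}(0)$ always holds.

We use the scales
$$\delta=\frac\varepsilon{\sqrt m},\qquad\beta=m^{-2^{-L}},\qquad\sigma=\delta^{2^{1-L}},\qquad D=\frac\beta\sigma=\varepsilon^{-2^{1-L}},\qquad\lambda_*=\frac\delta{P^{C_1}} .$$
Since $L\ge3$, they satisfy
$$\beta\ge m^{-1/8},\quad\sigma^2\ge m^{-0.3},\quad\lambda_*\ge m^{-0.61},\quad D^{L-1}\le\varepsilon^{-1/2},\quad D^{L-1}\beta\le m^{2^{-L}(L-6)/5}\le m^{1/640}.\tag{8}$$

**Theorem A.2.** There are constants $C_1,C_2,C_3,C$ and an event $\Omega$ of probability at least $1-1/m$ such that the following hold for every $t\le T$. No constant depends on $\varepsilon$.

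1. On $\Omega\cap\mathrm{Sep}(t)$, for $1\le s\le t$,
$$\|r_s-r_{s-1}-K\alpha_{s-1}\|\lesssim\Big(\frac{\|\alpha_{s-1}\|+\beta}{\sqrt m}\Big)^{2^{-L}}+P^{C_2L}\beta\varepsilon^{-1/2}.$$
2. Let $x\ge m^{-1/5}$, and let $Y$ be a function of $r_0,\dots,r_{t-1}$. Then
$$\Pr\big(\Omega,\ \mathrm{Sep}(t),\ |r_{1t}-Y|\le x\big)\le Cx\lambda_*^{-2^{-L}},\qquad\Pr\big(\Omega,\ \mathrm{Sep}(t),\ \|r_t\|_\infty\le x\big)\le\big(Cx\lambda_*^{-2^{-L}}\big)^n .$$
3. On $\Omega\cap\mathrm{Sep}(t)$, either of the following conditions implies $\mathrm{Sep}(t+1)$:
   - (a) $|c_{1,t+1}-c_{1s}|\ge P^{C_3}(\varepsilon+\beta)$ for all $s\le t$;
   - (b) $|\alpha_{1t}|\ge P^{C_3}\varepsilon/\sigma$.

### A.4 Lemmas on concentration, Gram matrices and anti-concentration

Fix a layer $l$. Let $\omega_k=(\xi_k,\tilde\xi_k)$, $k\le m$, be the rows of $(G^l,\tilde G^l)$. Let $\omega=(\xi,\tilde\xi)$ be a fresh standard Gaussian vector in $\mathbb R^{2N}$. Probabilities and expectations of functions of $\omega$ are taken with all other quantities held fixed. Put
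$$\psi_j(\omega)=\psi(\langle\gamma^l_{j0},\xi\rangle),\qquad\Phi(\omega)=(\xi,\tilde\xi,\psi_1\tilde\xi,\dots,\psi_n\tilde\xi).$$

A *half-space* is a set of $\omega$ defined by one affine inequality in $\Phi(\omega)$. Let $\mathcal A$ consist of the sets $\{\sum_b\nu_b1_{H_b}\ge\nu_0\}$ built from at most $N+4$ half-spaces $H_b$ and real coefficients $\nu_b$. It contains all intersections of up to four half-spaces. Write $\#A$ for the number of rows $\omega_k$ in $A$.

**Lemma A.3 (Uniform concentration).** With probability at least $1-1/m$, the following hold in every layer. This event is $\Omega$.

- (Ω1) All entries of $G^l$, $\tilde G^l$ and $E^l$ are at most $\log m$ in absolute value.
- (Ω2) For all $A\in\mathcal A$, $\ |\#A-m\Pr A|\lesssim1+\sqrt{m\Pr A}$. If $A$ is an intersection of two half-spaces, the same bound holds for $\|\sum_k\tilde\xi_k1_A(\omega_k)-m\,\mathbb E\tilde\xi1_A\|$.
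- (Ω3) Let $\Psi(\rho)=\mathbb E\psi(g)\psi(g')$, where $g,g'$ are standard Gaussians with correlation $\rho$. For all unit vectors $\gamma,\gamma'$,
$$\frac1m\sum_k\psi(\langle\gamma,\xi_k\rangle)\,\xi_k\tilde\xi_k^T=\tilde O(m^{-1/2}),$$
$$\frac1m\sum_k\psi(\langle\gamma,\xi_k\rangle)\psi(\langle\gamma',\xi_k\rangle)\,\tilde\xi_k\tilde\xi_k^T=\Psi(\langle\gamma,\gamma'\rangle)I+\tilde O(m^{-1/2}).$$

These bounds are uniform, so they apply to parameters produced by training. By (Ω2), we have $\#A\lesssim1+m\Pr A$ and $m\Pr A\lesssim1+\#A$. Also, $\#A\ge\frac12m\Pr A$ whenever $m\Pr A\ge m^{0.1}$.

**Lemma A.4 (Gram matrices).** Let $\Gamma$ be a correlation matrix with $\lambda_{\min}(\Gamma)\ge\nu\ge0$. Then
$$\lambda_{\min}(\varphi(\Gamma))\ge\max(\nu,\,0.9\sqrt\nu),\qquad\lambda_{\min}(\Psi(\Gamma))\ge\nu\operatorname{Var}\psi(g).$$
Moreover, $\lambda_{\min}(\Sigma^l)\ge\lambda_{\min}(\Sigma^1)>0$ for all $l\ge1$. If $\psi$ has a nonnegative Fourier transform, then $K\succeq\Sigma^L$.

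**Lemma A.5 (A single neuron).** Let $\gamma$ be a unit vector, let $\|\vartheta_j\|\lesssim1$, and put
$$S(\omega)=\sum_j\psi_j(\omega)\langle\vartheta_j,\tilde\xi\rangle,\qquad U(\omega)=\langle\gamma,\xi\rangle+m^{-1/2}S(\omega).$$
Write $\omega=\omega^\perp+z(\gamma,0)$ with $z=\langle\gamma,\xi\rangle$.

1. If $\|\tilde\xi\|\le m^{0.1}$, then $U$ is strictly increasing in $z$. Its zero $z_*$ satisfies $|z_*|\lesssim m^{-0.4}$ and $z_*=-m^{-1/2}S(\omega^\perp)+\tilde O(m^{-0.8})$.
2. $\Pr(|U|\le x)\lesssim x+1/m$ for all $x>0$.
3. $\sqrt m\,\mathbb E[\tilde\xi\operatorname{sgn}U]=\sum_j\kappa(\langle\gamma,\gamma^l_{j0}\rangle)\vartheta_j+\tilde O(m^{-1/2})$. Each coefficient $\kappa(\langle\gamma,\gamma^l_{j0}\rangle)$ is $C$-Lipschitz in $\gamma$.

**Lemma A.6 (Anti-concentration).** Let $\tau\in[m^{-1/4},1]$, and let $w,\mu\in\mathbb R^m$ with $\|w\|_\infty\le2\log m$. Suppose that at least $c\tau m$ indices $k$ satisfy $|\mu_k|\le\tau$ and $w_k\in[1,4]$. Let $\Pi$ be an orthogonal projection of rank at most $N$, and put
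$$F(g)=m^{-1/2}\sum_kw_k\operatorname{sgn}(\mu_k+\tau g_k).$$
Then for $g\sim\mathcal N(0,I_m)$, all $Y\in\mathbb R$ and all $x\ge m^{-1/5}$,
$$\Pr\big(|F(g-\Pi g)-Y|\le x\big)\le Cx/\sqrt\tau,$$
where $C$ depends only on $c$.

### A.5 Proof of Theorem A.2

Parts I–VI are deterministic arguments on $\Omega\cap\mathrm{Sep}(t)$. Let $\Gamma_t^l$ and $\tilde\Gamma_t^l$ be the Gram matrices of the vectors $h_a^l$ and $\tilde\gamma_a^l$ with $t(a)\le t$. Put
$$R_{s',s}=\beta+\|\alpha_{s'}\|+\dots+\|\alpha_{s-1}\|,\qquad\Delta_l=P^{C_2l}D^{l-1}\beta .$$

The *forward bounds at time $t$* are the following statements, for all layers, all $a$ with $t(a)\le t$, and all $s'<s\le t$.

- (F1) $\|u_a^l-z_a^l\|_\infty\le m^{-0.49}$.
- (F2) $\lambda_{\min}(\Gamma_t^l)\ge\frac14\lambda_*^{2^{1-l}}$.
- (F3) $\|h^l_{is}-h^l_{is'}\|\lesssim(R_{s',s}/\sqrt m)^{2^{-l}}$.
- (F4) $\big\|(\tilde G^l)^T(h^l_{is}-h^l_{is'})-\sum_j\kappa(\Sigma^{l-1}_{ij})\Theta^l_{ij}(c_{js}-c_{js'})\tilde\gamma^l_{j0}\big\|\lesssim\Delta_l+\|h^l_{is}-h^l_{is'}\|$.

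Since $R_{s',s}\lesssim1$, (F3) implies
$$\|h_a^l-h_{a_0}^l\|\lesssim m^{-2^{-l-1}},\qquad\|\gamma_a^l-\gamma_{a_0}^l\|=\|h_a^{l-1}-h_{a_0}^{l-1}\|\lesssim\beta\qquad(1\le l\le L).\tag{9}$$

The *backward bounds at time $t$* are the following statements, again for $t(a)\le t$.

- (B1) $\|\tilde\gamma_a^l\|\le2$ and $\|d_a^l-\psi(z_a^l)\odot\tilde z_a^l\|_\infty\le m^{-0.16}$. In particular, $\|d^l_a\|_\infty\lesssim1$.
- (B2) $\|\tilde\gamma_a^l-\tilde\gamma_{a_0}^l\|+\|d_a^l-d_{a_0}^l\|_\infty\lesssim\beta$.
- (B3) For $l<L$, $\ \lambda_{\min}(\tilde\Gamma_t^l)\gtrsim\sigma^2$ and $\lambda_{\min}(\tilde\Gamma_0^l)\gtrsim1$.
- (B4) For $l\ge2$, every $v$ in the span of the $d_a^l$ satisfies $\|v\|_\infty\lesssim Dm^{-1/2}\|v\|$.

We prove both sets of bounds by induction on time. Parts I–III derive the forward bounds at time $t$ from the backward bounds at time $t-1$, which are vacuous for $t=0$. Part IV derives the backward bounds at time $t$.

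The hidden constants do not grow during the induction. The inequalities asserted in (F1) and in the first sentence of (B1) contain none. They determine the constants in (F2) and (F3), which in turn determine those in (B2)–(B4). We then choose $C_2$, and finally $C_0$.

**Part I: The first layer.** For $s\le t$, define
$$U_{is}(\omega)=\langle\gamma^1_{i0},\xi\rangle+m^{-1/2}S_{is}(\omega),\qquad S_{is}(\omega)=\sum_j\Sigma^0_{ij}\psi_j(\omega)\langle\theta_{js},\tilde\xi\rangle .$$
By (5) and (B1), the bound (F1) holds for $l=1$, and
$$(u^1_{is})_k=U_{is}(\omega_k)+\tilde O(m^{-0.66}).\tag{10}$$

Also $\|u^1_{is}-u^1_{is'}\|_\infty\lesssim R_{s',s}/\sqrt m$. The signs of these two vectors can therefore differ only in rows with $|U_{is}(\omega_k)|\lesssim R_{s',s}/\sqrt m$. By Lemma A.5(2) and (Ω2), there are $\lesssim\sqrt m\,R_{s',s}$ such rows. This proves (F3) for $l=1$.

To prove (F2), take a unit vector $(\nu_b)_{t(b)\le t}$, and choose $a=(i,s)$ with $|\nu_a|\ge N^{-1/2}$. Decompose $\omega=\omega^\perp+z(\gamma^1_{i0},0)$.

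With probability at least a constant, $\psi_1(\omega^\perp)\ge\frac12$. Given the $\xi$-part of such an $\omega^\perp$, each difference $S_{is}(\omega^\perp)-S_{is'}(\omega^\perp)$ with $s'\ne s$ is a centered Gaussian. Its standard deviation is at least $\varepsilon$, by $\mathrm{Sep}(t)$ with $\mu_j=\Sigma^0_{ij}\psi_j(\omega^\perp)$. So, with conditional probability at least $\frac12$, all these differences exceed $\varepsilon/(2T)$ in absolute value.

Discard the event that $\|\tilde\xi\|>m^{0.1}$, or that $|\langle\gamma^1_{j0},\xi^\perp\rangle|<m^{-1/4}$ for some $j\ne i$. By Assumption 1, this event has probability $O(m^{-1/4})$. A set of $\omega^\perp$ of constant probability remains.

For such $\omega^\perp$, Lemma A.5(1) shows that the zero of $U_{is}$ lies at distance more than $\delta/(3T)$ from the zero of every other $U_{is'}$. The functions $U_{js'}$ with $j\ne i$ have constant sign on $|z|\le m^{-1/3}$. Thus $\sum_b\nu_b\operatorname{sgn}U_b$ jumps by $2\nu_a$ at the zero of $U_{is}$, and is constant on an interval of length $\delta/(3T)$ on each side. On one of these intervals its absolute value is at least $|\nu_a|$. Hence
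$$\Pr\Big(\Big|\sum_b\nu_b\operatorname{sgn}U_b\Big|\ge N^{-1/2}\Big)\ge c\delta/T .$$

This event is a union of two sets in $\mathcal A$. By (Ω2), it contains at least $cm\delta/(4T)\ge m^{0.39}$ rows. By (10), Lemma A.5(2) and (Ω2), only $\tilde O(m^{0.34})$ rows have $\operatorname{sgn}(u_b^1)_k\ne\operatorname{sgn}U_b(\omega_k)$ for some $b$. Therefore
$$\Big\|\sum_b\nu_bh_b^1\Big\|^2\ge\frac{c\delta}{8TN}\ge\lambda_*$$
for a suitable constant $C_1$.

**Part II: Passing distances through a layer.** Suppose that (F1) holds in layer $l$. By (Ω2), the signs of $u_a^l$ and $z_a^l$ differ in $\lesssim m^{0.51}$ rows. For unit vectors $\gamma,\gamma'$ we have $\mathbb E[\operatorname{sgn}\langle\gamma,\xi\rangle\operatorname{sgn}\langle\gamma',\xi\rangle]=\varphi(\langle\gamma,\gamma'\rangle)$. Another use of (Ω2) gives
$$\big|\langle h_a^l,h_b^l\rangle-\varphi(\langle h_a^{l-1},h_b^{l-1}\rangle)\big|\le m^{-0.48}.\tag{11}$$

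Now let $l\ge2$. By Lemma A.4,
$$\lambda_{\min}(\Gamma_t^l)\ge0.9\,\lambda_{\min}(\Gamma_t^{l-1})^{1/2}-Nm^{-0.48}\ge\tfrac12\lambda_{\min}(\Gamma_t^{l-1})^{1/2}.$$
The last step uses (F2) in layer $l-1$ and (8). This proves (F2) in layer $l$.

The angle between two unit vectors is at most $\pi/2$ times their distance. So (11) also gives
$$\|h_a^l-h_b^l\|^2\le2\|h_a^{l-1}-h_b^{l-1}\|+2m^{-0.48}.$$
By induction, if $\|h_a^1-h_b^1\|^2\le\nu$ and $\nu\ge m^{-0.9}$, then $\|h_a^l-h_b^l\|\le4\nu^{2^{-l}}$. This proves (F3), with a constant that does not depend on $l$.

At time zero $u_a^l=z_a^l$, so (11) holds there in every layer. The off-diagonal entries of $\Sigma^l$ stay in a fixed compact subset of $(-1,1)$, and $\varphi$ is Lipschitz near this set. Since $C^L\lesssim1$, we get
$$\Gamma_0^l=\Sigma^l+\tilde O(m^{-0.48})\qquad(1\le l\le L).\tag{12}$$

**Part III: Passing the signal through a layer.** For $a=(i,s)$ with $s\le t$, define
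$$\hat U_a^l(\omega)=\langle\gamma_a^l,\xi\rangle+m^{-1/2}\sum_j\Theta^l_{ij}c_{js}\,\psi_j(\omega)\langle\tilde\gamma^l_{j0},\tilde\xi\rangle .$$
We show by induction on $l$ that
$$\max_k\big|(u_a^l)_k-\hat U_a^l(\omega_k)\big|\le\Delta_l/\sqrt m .\tag{13}$$
The left side is zero when $s=0$. For $l=1$, the claim follows from (10), since (B2) gives $\theta_{js}=c_{js}\tilde\gamma^1_{j0}+\tilde O(\beta)$.

Suppose that (13) holds up to layer $l$. By (8), $\Delta_l\le P^{C_2L}m^{1/640}$, so (F1) holds up to layer $l$. Parts I and II then give (F2), (F3) and (9) up to layer $l$.

We prove (F4) in layer $l$, for $a=(i,s)$ and $b=(i,s')$. We have
$$(\tilde G^l)^T(h_a^l-h_b^l)=m^{-1/2}\sum_k\tilde\xi_k\big(\operatorname{sgn}(u_a^l)_k-\operatorname{sgn}(u_b^l)_k\big).$$
We evaluate this sum in three steps.

First, replace $u$ by $\hat U$. By (13), Lemma A.5(2) and (Ω2), this changes $\lesssim\sqrt m\,\Delta_l$ signs. The cost is $\tilde O(\Delta_l)$.

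Second, replace the sum by its expectation. The set $A$ on which $\hat U_a^l$ and $\hat U_b^l$ have different signs is a disjoint union of two intersections of two half-spaces. It satisfies
$$m\Pr A\lesssim1+\#A\lesssim m\|h_a^l-h_b^l\|^2+\sqrt m\,\Delta_l .$$
By (Ω2), the cost is $\lesssim m^{-1/2}+\sqrt{\Pr A}\lesssim\|h_a^l-h_b^l\|+\Delta_l$, where we used $\Delta_l\ge\beta\ge m^{-1/2}$.

Third, compute the expectation by Lemma A.5(3). By (9) and (12),
$$\kappa(\langle\gamma_a^l,\gamma^l_{j0}\rangle)=\kappa(\Sigma^{l-1}_{ij})+\tilde O(\beta),$$
and the same holds for $b$. This proves (F4), with a constant that does not depend on $C_2$.

Now let $l<L$ and $s\ge1$, and consider (6). By (9), (12) and (B2), its first term equals
$$m^{-1/2}\sum_j\Sigma^l_{ij}c_{js}\,d^{l+1}_{j0}$$
up to $\tilde O(\beta/\sqrt m)$ in each entry. For the second term, use (F4) with $s'=0$, together with (9) and the identity $Q^{l+1}_{<s}\tilde\gamma^l_{j0}=d^{l+1}_{j0}/\sqrt m$. That term equals
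$$m^{-1/2}\sum_j\kappa(\Sigma^{l-1}_{ij})\Theta^l_{ij}c_{js}\,d^{l+1}_{j0}+v,\qquad\|v\|\lesssim\Delta_l .$$
The vector $v$ lies in the range of $Q^{l+1}_{<s}$. By (B3), this range is the span of the $d_b^{l+1}$ with $t(b)<s$. Hence (B4) gives $\|v\|_\infty\lesssim D\Delta_l/\sqrt m$.

Add the two terms, and use (2) and (B1). The left side of (13) in layer $l+1$ is then at most $P^CD\Delta_l/\sqrt m$, where $C$ does not depend on $C_2$. Choosing $C_2\ge C$ completes the induction on $l$.

**Part IV: The backward bounds.** Put $\hat d_a^l=\psi(z_a^l)\odot\tilde z_a^l$, so that
$$d_a^l-\hat d_a^l=\big(\psi(u_a^l)-\psi(z_a^l)\big)\odot\tilde z_a^l+\psi(u_a^l)\odot(p_a^l-\tilde z_a^l).\tag{14}$$
Let $\rho_l$ be the largest of the norms $\|p_a^l-\tilde z_a^l\|$ and $\|d_a^l-\hat d_a^l\|$ over $t(a)\le t$, and put $\rho_{L+1}=0$.

We work downward from $l=L$, where $\|\tilde\gamma_a^L\|=1$. Suppose that $\|\tilde\gamma_a\|\le2$ in layer $l$ and above. By (F1), the first term of (14) has entries $\tilde O(m^{-0.49})$. By (Ω3) and (Ω1), $\|(G^{l+1})^Td_a^{l+1}\|/\sqrt m\lesssim1+\rho_{l+1}$. So (7) and (14) give $\rho_l\lesssim m^{0.01}+\rho_{l+1}$, and hence
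$$\rho_l\le P^{CL}m^{0.01}\le m^{0.02}.$$
For $l\ge2$, (Ω3) now yields
$$\big|\langle\tilde\gamma_a^{l-1},\tilde\gamma_b^{l-1}\rangle-\Psi(\langle\gamma_a^l,\gamma_b^l\rangle)\langle\tilde\gamma_a^l,\tilde\gamma_b^l\rangle\big|\le m^{-0.47}.\tag{15}$$
Since $\Psi(1)\le1$, we get $\|\tilde\gamma_a^{l-1}\|^2\le1+Lm^{-0.47}\le4$. The downward induction therefore continues to $l=1$.

*Proof of (B1).* By (7), $p_a^l-\tilde z_a^l$ is a linear combination of the $h_b^l$ with $t(b)\le t$. By (F2), $\lambda_{\min}(\Gamma_t^l)\ge m^{-0.62}$, so the coefficient vector has norm at most $m^{0.33}$. The entries of each $h_b^l$ are $\pm m^{-1/2}$. Thus $\|p_a^l-\tilde z_a^l\|_\infty\lesssim m^{-0.17}$, and (14) gives (B1).

*Proof of (B2).* By (15),
$$\|\tilde\gamma_a^{l-1}-\tilde\gamma_{a_0}^{l-1}\|^2\le\mathbb E\big\|\psi(\langle\gamma_a^l,\xi\rangle)\tilde\gamma_a^l-\psi(\langle\gamma_{a_0}^l,\xi\rangle)\tilde\gamma_{a_0}^l\big\|^2+4m^{-0.47}.$$
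Since $\psi$ is Lipschitz and bounded by $1$,
$$\|\tilde\gamma_a^{l-1}-\tilde\gamma_{a_0}^{l-1}\|\le\|\tilde\gamma_a^l-\tilde\gamma_{a_0}^l\|+C\|\gamma_a^l-\gamma_{a_0}^l\|+2m^{-0.23}.$$
Summing over layers and using (9) gives $\|\tilde\gamma_a^l-\tilde\gamma_{a_0}^l\|\lesssim\beta$. The bound on $d_a^l-d_{a_0}^l$ follows from this, (9), (Ω1) and (B1).

*Proof of (B3).* The matrix $\tilde\Gamma_t^L$ has all entries equal to one. By (15) and Lemma A.4,
$$\lambda_{\min}(\tilde\Gamma_t^{L-1})\ge\operatorname{Var}\psi(g)\,\lambda_{\min}(\Gamma_t^{L-1})-Nm^{-0.47}.$$
In the lower layers, (15) and the Schur product theorem give
$$\lambda_{\min}(\tilde\Gamma_t^{l-1})\ge\Psi(1)\,\lambda_{\min}(\tilde\Gamma_t^l)-Nm^{-0.47}.$$
By Assumption 2, $\operatorname{Var}\psi(g)>0$ and $\Psi(1)^L\gtrsim1$. By (F2), $\lambda_{\min}(\Gamma_t^{L-1})\gtrsim\sigma^2\ge m^{-0.3}$. So the accumulated error $LNm^{-0.47}$ is negligible, and the first claim follows. The second follows in the same way, because $\lambda_{\min}(\Gamma_0^{L-1})\ge c$ by (12) and Lemma A.4.

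*Proof of (B4).* Let $v=\sum_a\nu_ad_a^l$ have unit norm. By (B3), $\|\nu\|\lesssim1/(\sigma\sqrt m)$. Write
$$v=\sum_j\bar\nu_jd^l_{j0}+v',\qquad\bar\nu_j=\sum_s\nu_{js},\qquad v'=\sum_a\nu_a(d_a^l-d_{a_0}^l).$$
By (B2), $\|v'\|_\infty\lesssim\beta/(\sigma\sqrt m)=D/\sqrt m$. It follows that $\|\sum_j\bar\nu_jd^l_{j0}\|\le1+\|v'\|\lesssim D$. The second claim of (B3) then gives $\|\bar\nu\|\lesssim D/\sqrt m$. Since $\|d^l_{j0}\|_\infty\lesssim1$, (B4) follows.

This closes the induction on time.

**Part V: Proof of statement 1.** Put $\Delta h=h^L_{is}-h^L_{i,s-1}$. Then
$$r_{is}-r_{i,s-1}=\langle w_0,\Delta h\rangle+\langle w_{s-1}-w_0,\Delta h\rangle+\sum_j\alpha_{j,s-1}\langle h^L_{j,s-1},h^L_{is}\rangle .$$
By the first coordinate of (F4) in layer $L$, the first term is
$$\sum_j\kappa(\Sigma^{L-1}_{ij})\Theta^L_{ij}\alpha_{j,s-1}+\tilde O(\Delta_L+\|\Delta h\|).$$
The second term is $\tilde O(\|\Delta h\|)$, since $\|w_{s-1}-w_0\|\lesssim1$. By (9) and (12), the third term is
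$$\sum_j\Sigma^L_{ij}\alpha_{j,s-1}+\tilde O\big(\|\alpha_{s-1}\|m^{-2^{-L-1}}\big).$$
This last error is $\lesssim(\|\alpha_{s-1}\|/\sqrt m)^{2^{-L}}$, because $\|\alpha_{s-1}\|\lesssim1$. The main terms add up to $(K\alpha_{s-1})_i$. Finally, (F3) bounds $\|\Delta h\|$, and (8) gives $\Delta_L\le P^{C_2L}\beta\varepsilon^{-1/2}$.

**Part VI: Proof of statement 3.** Take $s\le t$ and $\mu$ as in Definition 1, and put $v=\sum_j\mu_j(\theta_{j,t+1}-\theta_{js})$. By (B2),
$$v=\sum_j\mu_j(c_{j,t+1}-c_{js})\tilde\gamma^1_{j0}+\tilde O(\beta).$$
So (B3) gives $\|v\|\ge P^{-C}|c_{1,t+1}-c_{1s}|-P^C\beta$. Also, $v$ is a linear combination of the $\tilde\gamma_b^1$ with $t(b)\le t$, and the coefficient of $\tilde\gamma^1_{1t}$ is $\mu_1\alpha_{1t}$. So (B3) gives $\|v\|\ge P^{-C}\sigma|\alpha_{1t}|$ as well. For $C_3$ large enough, either (a) or (b) implies $\|v\|\ge\varepsilon$.

**Part VII: Proof of statement 2.** Fix $a=(i,t)$, and let $g_a$ be column $a$ of $G^L$. Let $\mathcal F_a$ be generated by $w_0$ and by everything drawn before $g_a$. By (4),
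$$u_a^L=\mu+\tau(g_a-\Pi g_a).$$
Here $\Pi$ projects onto the range of $Q^L_{<t}$, and $\tau$ is the distance from $h_a^{L-1}$ to the span of its predecessors. The quantities $\mu,\tau,\Pi,w_t$ are $\mathcal F_a$-measurable, and $g_a$ is independent of $\mathcal F_a$.

Let $\mathcal G_a\in\mathcal F_a$ be the event that $\tau\ge\frac12\lambda_*^{2^{1-L}}$ and that $(\tau,w_t,\mu)$ satisfy the hypotheses of Lemma A.6, with a small absolute constant $c$. We claim that $\Omega\cap\mathrm{Sep}(t)\subseteq\mathcal G_a$.

The bound on $\tau$ follows from (F2), and by (8) it implies $\tau\ge m^{-1/4}$. Next, $\|w_t-w_0\|_\infty\lesssim m^{-1/2}$, so $\|w_t\|_\infty\le2\log m$. Let $\gamma'$ be $\gamma_a^L$ with its $a$-th coordinate set to zero. Then
$$\mu=G^L\gamma'+(u_a^L-z_a^L)+\tau\Pi g_a .$$
The coordinates of $\Pi g_a$ in the basis $(q_b)$ are entries of $E^L$, so $\|\Pi g_a\|\lesssim1$. Together with (F1), this shows that $|\mu_k-\langle\gamma',\xi_k\rangle|\le\tau/2$ for all but $\tilde O(1)$ rows. Since $\|\gamma'\|\le1$, (Ω2) provides at least $c'\tau m$ rows with $|\langle\gamma',\xi_k\rangle|\le\tau/2$ and $(w_0)_k\in[2,3]$. This proves the claim.

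On $\mathcal G_a$, Lemma A.6 gives, for every $\mathcal F_a$-measurable $Y$,
$$\Pr\big(|r_{it}-Y|\le x\mid\mathcal F_a\big)\le Cx\lambda_*^{-2^{-L}} .$$
For the first inequality of statement 2, replace $\Omega\cap\mathrm{Sep}(t)$ by the larger event $\mathcal G_{(1,t)}$ and take expectations. For the second, bound the probability of $\bigcap_i(\mathcal G_{(i,t)}\cap\{|r_{it}|\le x\})$ by conditioning on $\mathcal F_{(n,t)},\dots,\mathcal F_{(1,t)}$ in turn. ∎

### A.6 Proof of Theorem 2.1

Take $\varepsilon=r_*/P^{C_4}$, where the constant $C_4$ is chosen below and before $C_0$. We have
$$(r_*/\sqrt m)^{2^{-L}}=r_*,\qquad m^{-1/14}\le r_*\le P^{-C_0L/2},\qquad\beta=r_*^{\,2-2^{1-L}}\le r_*^{7/4}.$$
For $C_0$ large, it follows that $\varepsilon\ge\max(m^{-1/10},\beta)$ and $P^{C_2L}\beta\varepsilon^{-1/2}\le r_*$. Each $f_0(x_i)$ is $\mathcal N(0,1)$, so $\|r_0\|\le\frac12\log m$ with probability at least $1-1/m$. We work on this event and on $\Omega$.

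*Upper bound.* Suppose that $\mathrm{Sep}(t)$ holds, that $1\le s\le t$, and that the clipping is inactive at time $s-1$. For $v\ge0$,
$$(v/\sqrt m)^{2^{-L}}=r_*(v/r_*)^{2^{-L}}\le r_*+\sqrt{r_*v}.$$
The matrix $K$ is symmetric and $\eta\|K\|\le1$, so $\|I-\eta K\|\le1-\eta\lambda$. Theorem A.2(1) and the AM–GM inequality give
$$\|r_s\|\le(1-\eta\lambda)\|r_{s-1}\|+P^C\Big(r_*+\sqrt{r_*\|r_{s-1}\|}\Big)\le\Big(1-\frac{\eta\lambda}2\Big)\|r_{s-1}\|+P^{C'}r_* .$$
By induction, the upper bound in (3) holds up to time $t$. Its right side is less than $\log m$, so the clipping stays inactive up to and including time $t$.

*Separation and lower bound.* Put $x=2P^{C_3}\varepsilon/\eta$. For $s\le t\le T$, consider the event
$$B_{st}=\Omega\cap\mathrm{Sep}(t)\cap\Big\{\Big|r_{1t}-\frac{c_{1t}-c_{1s}}\eta\Big|\le x\Big\}.$$
We have $\lambda_*^{2^{-L}}\ge r_*P^{-(C_1+C_4)/8}$. By Theorem A.2(2),
$$\Pr(B_{st})\le CP^{C_3+C_1/8-7C_4/8}\le P^{-4}$$
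once $C_4$ is large. So, except with probability $P^{-2}$, none of the events $B_{st}$ occurs.

In that case, suppose that $\mathrm{Sep}(t)$ holds. The clipping is inactive at time $t$, so $c_{1,t+1}=c_{1t}-\eta r_{1t}$. Hence
$$|c_{1,t+1}-c_{1s}|>\eta x\ge P^{C_3}(\varepsilon+\beta)\qquad\text{for all }s\le t .$$
Theorem A.2(3a) gives $\mathrm{Sep}(t+1)$. Therefore $\mathrm{Sep}(T)$ holds, and the upper bound is valid for all $t\le T$.

Since $B_{tt}$ does not occur, we also have $\|r_t\|\ge|r_{1t}|>x\ge r_*/P^{C_4}$ for all $t\le T$. The total failure probability is at most $2/m+P^{-2}\le1/P$. ∎

### A.7 Proofs of Theorem 2.2 and Corollary 2.3

*Proof of Theorem 2.2.* Take $\varepsilon=m^{-1/10}$. Since $L\ge6$,
$$\sigma\ge m^{-0.02},\qquad\lambda_*^{-2^{-L}}\le m^{2^{-L}}\le m^{1/64}.$$
If $|r_{1t}|>m^{-1/20}$, then $|\alpha_{1t}|\ge m^{-1/20}/T\ge P^{C_3}\varepsilon/\sigma$. By statements 2 and 3(b) of Theorem A.2,
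$$\Pr\big(\Omega\cap\mathrm{Sep}(t)\setminus\mathrm{Sep}(t+1)\big)\le Cm^{-1/20+1/64}\le m^{-0.03}.$$
So $\Omega\cap\mathrm{Sep}(T)$ fails with probability at most $1/m+Tm^{-0.03}\le m^{-0.02}$.

Now apply the second inequality of Theorem A.2(2), with $\max(x,m^{-1/5})$ in place of $x$, and sum over $t\in\mathcal T$. If $x\ge m^{-1/5}$, the sum is at most $|\mathcal T|(Cxm^{2^{-L}})^n$. Otherwise it is at most $m^{-0.1}$. The stated bound follows in both cases. ∎

*Proof of Corollary 2.3.* By Lemma A.4, we may take $\lambda=\lambda_{\min}(\Sigma^1)$ at every depth.

In case 1, $\log P=O(\log\log m)$ and $2^L\le\log m/(\log\log m)^3$. Thus $L2^L\log P=o(\log m)$, and Theorem 2.1 applies. We have $r_*\le\exp(-\frac12(\log\log m)^3)$, so $P^Cr_*\to0$. The first term of the upper bound in (3) also tends to zero in probability, because $\|r_0\|$ is bounded in probability and $T\to\infty$.

In case 2, $L\log P=o(\log m)$, and $\eta\ge1/T$ for large $m$. So Theorem 2.2 applies, and $m^{2^{-L}}\le e$. Take $\mathcal T=\{T\}$, and let $x$ be a sufficiently small constant. ∎

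## B Proofs of the auxiliary lemmas

### B.1 Proof of Lemma A.3

We show that each statement fails in a given layer with probability $O(m^{-2})$. A union bound over the layers then finishes the proof. For (Ω1), this follows from Gaussian tail bounds.

For (Ω2), condition on the vectors $\gamma^l_{j0}$. They depend only on the time-zero forward passes below layer $l$, so they are independent of $(G^l,\tilde G^l)$. The class $\mathcal A$ is then fixed, and the rows are i.i.d.

On $2m$ points, half-spaces induce at most $(2m+1)^{(n+2)N+1}$ patterns. Given $N+4$ such patterns, the outer threshold induces at most $(2m+1)^{N+5}$. So the growth function of $\mathcal A$ satisfies
$$\Lambda:=\log S_{\mathcal A}(2m)+\log(8m^2)\lesssim1 .$$
The relative Vapnik–Chervonenkis inequalities (Boucheron et al., 2005, Theorem 5.1) state that, with probability at least $1-m^{-2}$,
$$|\#A-m\Pr A|\le2\sqrt{\Lambda\max(\#A,\,m\Pr A)}\qquad\text{for all }A\in\mathcal A .$$
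This implies the first claim of (Ω2).

For the second claim, let $\zeta$ be a coordinate of $\tilde\xi$. Its truncation at $\pm\log m$ equals
$$\int_0^{\log m}\big(1\{\zeta>v\}-1\{\zeta<-v\}\big)\,dv .$$
Apply the first claim to $A\cap\{\pm\zeta>v\}\in\mathcal A$ and integrate over $v$. On (Ω1), the truncation does not change the empirical sum. It changes $m\,\mathbb E\zeta1_A$ by at most $1$.

For (Ω3), fix $\gamma$ and $\gamma'$. Each matrix entry is an average of i.i.d. sub-exponential variables with the stated mean. Bernstein's inequality gives the bounds simultaneously on a $1/m$-net of the unit sphere, whose logarithmic size is $\lesssim1$. On (Ω1), the averages and their means are $P^C$-Lipschitz in $\gamma$ and $\gamma'$. So the bounds extend to all unit vectors. ∎

### B.2 Proof of Lemma A.4

Let $F$ be a power series with nonnegative summable coefficients. Then
$$F(\Gamma)=F(\Gamma-\nu I)+\big(F(1)-F(1-\nu)\big)I .$$
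The first term is positive semidefinite, by the Schur product theorem.

For $F=\varphi$, the scalar in the second term is $\frac2\pi\arccos(1-\nu)\ge\max(\nu,0.9\sqrt\nu)$. For $F=\Psi$, the Hermite expansion gives $\Psi(\rho)=\sum_k\hat\psi_k^2\rho^k$. So the scalar is at least $\nu\sum_{k\ge1}\hat\psi_k^2=\nu\operatorname{Var}\psi(g)$.

By Assumption 1, the entrywise powers of $\Sigma^0$ tend to $I$. All odd coefficients of $\varphi$ are positive, so $\Sigma^1\succ0$. By the first claim, $\lambda_{\min}(\Sigma^l)$ is nondecreasing in $l$.

Finally, suppose that $\psi(u)=\int\cos(\zeta u)\,d\pi_\psi(\zeta)$ for a probability measure $\pi_\psi$. Then
$$\kappa(\rho)=\sqrt{2/\pi}\int e^{-\zeta^2/2}e^{\zeta^2\rho^2/2}\,d\pi_\psi(\zeta),$$
which is a power series with nonnegative summable coefficients. By (2) and the Schur product theorem, every $\Theta^l$ is positive semidefinite, and $K\succeq\Sigma^L$. ∎

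### B.3 Proof of Lemma A.5

Both $|S|$ and the Lipschitz constant of $S$ in $z$ are at most $R:=P^C\|\tilde\xi\|$. If $\|\tilde\xi\|\le m^{0.1}$, then $U$ increases in $z$ with slope at least $\frac12$. Its zero satisfies
$$|z_*|\le R/\sqrt m,\qquad|z_*+m^{-1/2}S(\omega^\perp)|\le R^2/m .$$
This proves statement 1.

The event $\|\tilde\xi\|>m^{0.1}$ has probability at most $m^{-4}$. Outside it, $\{z:|U|\le x\}$ is an interval of length at most $4x$. This proves statement 2.

Outside the same event,
$$\mathbb E_z\operatorname{sgn}U=-\sqrt{2/\pi}\,z_*+O(z_*^2)=\sqrt{2/\pi}\,m^{-1/2}S(\omega^\perp)+O(R^2/m).$$
Multiply by $\sqrt m\,\tilde\xi$ and take expectations. The variable $\langle\gamma^l_{j0},\xi^\perp\rangle$ is a centered Gaussian with variance $1-\langle\gamma,\gamma^l_{j0}\rangle^2$, and it is independent of $\tilde\xi$. This gives the formula in statement 3.

The standard deviation $(1-\langle\gamma,\gamma^l_{j0}\rangle^2)^{1/2}$ is the distance from $\gamma$ to the line spanned by $\gamma^l_{j0}$. It is therefore $1$-Lipschitz in $\gamma$. Since $\psi$ is Lipschitz, the last claim follows. ∎

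### B.4 Proof of Lemma A.6

We first remove the projection. Let $\mathcal B$ be the ball of radius $\sqrt N\log m$ in the range of $\Pi$. It contains $\Pi g$ with probability at least $1-1/m$.

For fixed $\chi\in\mathcal B$, the difference $X(\chi)=F(g-\chi)-F(g)$ is a sum of independent terms of size $\lesssim m^{-1/2}$. The $k$-th term is nonzero with probability at most $|\chi_k|$. Since $\sum_k|\chi_k|\lesssim\sqrt m$, we have $\operatorname{Var}X(\chi)\lesssim m^{-1/2}$.

Take a $1/m$-net of $\mathcal B$, whose logarithmic size is $\lesssim1$. By Bernstein's inequality, with probability at least $1-1/m$, every net point $\chi$ satisfies
$$|X(\chi)-\mathbb EX(\chi)|\lesssim m^{-1/4},\qquad\#\{k:|\mu_k/\tau+g_k-\chi_k|\le1/m\}\lesssim1 .$$
The second bound shows that rounding a point of $\mathcal B$ to the net changes $X$ by $\tilde O(m^{-1/2})$.

The function $\nu\mapsto\mathbb E\operatorname{sgn}(\nu+g_k)$ has bounded first and second derivatives. By Taylor's formula,
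$$\mathbb EX(\chi)=-\langle\ell,\chi\rangle+\tilde O(m^{-1/2})$$
for a deterministic vector $\ell$ with $\|\ell\|\lesssim1$. Put $v=\Pi\ell$. With probability at least $1-2/m$,
$$F(g-\Pi g)=\sum_kY_k+\tilde O(m^{-1/4}),\qquad Y_k=m^{-1/2}w_k\operatorname{sgn}(\mu_k+\tau g_k)-v_kg_k .\tag{16}$$
The error in (16) is at most $x$.

The variables $Y_k$ are independent. Let $I$ be the set of indices with $|\mu_k|\le\tau$, $w_k\in[1,4]$ and $|v_k|\le m^{-1/4}$. Only $\tilde O(\sqrt m)$ indices violate the last condition, so $|I|\ge c\tau m/2$.

The covariance matrix of $(\operatorname{sgn}(\nu+g_k),g_k)$ is positive definite, uniformly over $|\nu|\le1$. Hence, for $k\in I$,
$$\operatorname{Var}Y_k\ge c'(1/m+v_k^2),\qquad\mathbb E|Y_k-\mathbb EY_k|^3\le C(m^{-1/2}+|v_k|)^3\le C'm^{-1/4}\operatorname{Var}Y_k .$$
In particular, $\sum_{k\in I}\operatorname{Var}Y_k\ge c''\tau$.

Condition on $(g_k)_{k\notin I}$. By the Berry–Esseen theorem, $\sum_kY_k$ falls in any given interval of length $4x$ with probability at most $C(x+m^{-1/4})/\sqrt\tau$. Combining this with (16) and $x\ge m^{-1/5}$ proves the lemma. ∎
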